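# Short Proofs for Reasoning given Distribution Evidence: Kullback-Leibler Information and Propagation on Junction Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the two theorems of [Matsushima 2005]. Both concern evidence of positive probability whose pieces are conditionally independent, each bearing on one variable. The first theorem says that, for discrete variables, the posterior uniquely minimizes the Kullback-Leibler (K-L) information relative to the prior among distributions with the same marginals on those variables. We obtain it by averaging the logarithm of Bayes' rule once. This is a classical calculation, arranged so that zeros and infinite alphabets need no separate treatment. The second theorem says that, for finite alphabets and a prior that factorizes on a junction tree, a local propagation algorithm converges to the posterior marginals. We show that a single identity governs every step of the algorithm. Halting is proved for a positive tolerance, since in general no finite run gives the exact answer.

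## 1 Introduction

Reasoning given distribution evidence takes as input a prior $P$ on variables $X_1,\dots,X_n$, together with the posterior marginals of some of them. Its output is the whole posterior $P_{out}$. The likelihoods of the evidence are not supplied. This problem is called Type 1 reasoning in [Matsushima 2005], which gives two theorems under a conditional independence assumption. Theorem 1 characterizes $P_{out}$ by minimum K-L information. Theorem 2 builds on it and states that, for finite alphabets, a propagation algorithm on a junction tree for $P$ computes the clique marginals of $P_{out}$.

The original proof of Theorem 1 takes the form of the minimizer from [Kullback 1959] and then appeals to a uniqueness property of scaling factors. The shortest earlier proof known to us is the direct verification in [Csiszár 1975]. To cover all discrete distributions, it needs a check of supports and a check of integrability.

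The original proof of Theorem 2 quotes the convergence of the Iterative Scaling Procedure (ISP). It then compares the algorithm with ISP by a two-case induction involving tables from different times. Closely related algorithms appear in [Teh and Welling 2003] and [Haasler *et al.* 2021].

Our first aim is to prove Theorem 1, for finite or countable alphabets, without either check. The point is that likelihoods are at most 1, so their logarithms all have the same sign.

Secondly, for finite alphabets, we derive the convergence of ISP from Theorem 1. This step follows Csiszár and is included so that nothing has to be quoted.

Finally, we prove Theorem 2 by rooting a product of conditional tables at the node that a message is crossing. This is the larger simplification. Section 4.3 says which parts are inherited and what is saved. The only analytic tools in the paper are $\log z\le z-1$ and the compactness of a finite-dimensional simplex.

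## 2 Formalization of the reasoning problem

Each $X_i$ takes values in a finite or countable set, and $P$ is the distribution of $X=(X_1,\dots,X_n)$. Let $I_C\subset\{1,\dots,n\}$ be nonempty. For each $j\in I_C$, a discrete variable $E_j$ is observed to have the value $e_j$. We write this event as $E=e$.

**Assumption 1** *The probability $Z=\Pr(E=e)$ is positive, and*

$$\Pr(X=x,\,E=e)=P(x)\prod_{j\in I_C}L_j(x_j),\tag{1}$$

*where $L_j(a)=\Pr(E_j=e_j\mid X_j=a)\in[0,1]$. We put $L_j(a)=1$ if $\Pr(X_j=a)=0$.*

This is the assumption of [Matsushima 2005], evaluated at the observed $e$.

For a nonnegative function $f$ and a subset $A$ of its variables, $f[A]$ denotes the sum of $f$ over its other variables. We abbreviate $f[\{X_j\}]$ to $f[j]$.

**Definition 1** *The output of Type 1 reasoning is $P_{out}(x)=\Pr(X=x\mid E=e)$. The input consists of $P$ and the marginals $P_j^*=P_{out}[j]$, $j\in I_C$. The set of distributions $Q$ with $Q[j]=P_j^*$ for all $j\in I_C$ is denoted by $M_C$.*

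The K-L information is $I(Q\|S)=\sum_xQ(x)\log\frac{Q(x)}{S(x)}$. In such averages, terms of weight zero are omitted, and $\log(q/0)=+\infty$ for $q>0$. Taking $z=\sqrt{s/q}$ in $\log z\le z-1$ gives

$$q\log\frac qs\ \ge\ (\sqrt q-\sqrt s)^2+q-s,$$

which also holds when $q$ or $s$ is zero. Hence the negative terms of $I(Q\|S)$ are summable, and we have the standard bound

$$I(Q\|S)\ \ge\ \sum_x\Bigl(\sqrt{Q(x)}-\sqrt{S(x)}\Bigr)^2.\tag{2}$$

**Remark 1** The original theorems also assume that the $P_j^*$ are marginals of a distribution proportional to $P\prod_j\beta_j(x_j)$, with all $\beta_j>0$. We do not need this. Conversely, for finite alphabets every such input fits Definition 1: take binary $E_j$ with $L_j=\beta_j/\max\beta_j$.

## 3 The output distribution and a basic procedure

### 3.1 The output distribution as a minimizer of K-L information

**Theorem 1** *Under Assumption 1, for finite or countable alphabets, $I(P_{out}\|P)$ is finite and*

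$$I(Q\|P)=I(Q\|P_{out})+I(P_{out}\|P)\qquad\text{for all }Q\in M_C.\tag{3}$$

*In particular, $P_{out}$ is the unique minimizer of $I(\,\cdot\,\|P)$ on $M_C$.*

**Proof:** Formula (1) says $ZP_{out}=P\prod_jL_j$. Let $Q\in M_C$. Wherever $Q>0$ we have, in $(-\infty,+\infty]$,

$$\log\frac QP+\sum_{j\in I_C}\log\frac1{L_j}=\log\frac Q{P_{out}}+\log\frac1Z .$$

All negative parts are $Q$-summable, so averaging under $Q$ gives

$$I(Q\|P)+c=I(Q\|P_{out})+\log\frac1Z,\qquad c=\sum_{j\in I_C}\sum_aP_j^*(a)\log\frac1{L_j(a)}\in[0,\infty].\tag{4}$$

For $Q=P_{out}$ this reads $I(P_{out}\|P)+c=\log(1/Z)$, so both nonnegative terms on the left are finite. Subtracting this case from (4) gives (3). By (2), $I(Q\|P_{out})>0$ unless $Q=P_{out}$. ∎

### 3.2 Convergence of ISP

From now on the alphabets are finite, as the table computations require. In updates and products of tables, a quotient with denominator zero is taken to be zero.

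**[Procedure 1: ISP]** Given indices $j_0,j_1,\dots$ in $I_C$, put

$$P_0=P,\qquad P_{t+1}=P_t\,\frac{P^*_{j_t}}{P_t[j_t]}.\tag{5}$$

Every $P_t$ is a distribution that is positive wherever $P_{out}$ is. This holds for $P_0$. If it holds for $P_t$, then

$$P_t[j]>0\quad\text{wherever}\quad P_j^*>0\qquad(j\in I_C).\tag{6}$$

Hence $P_{t+1}[j_t]=P^*_{j_t}$, and the property passes to $P_{t+1}$.

**Lemma 1** *Suppose that Assumption 1 holds, the alphabets are finite, and $(j_t)$ is periodic and contains every element of $I_C$. Then $P_t\to P_{out}$.*

**Proof:** Put $\delta_t=I(P^*_{j_t}\|P_t[j_t])\ge0$, which is finite by (6). Averaging the logarithm of (5) gives

$$I(Q\|P_t)=I(Q\|P_{t+1})+\delta_t\qquad\text{whenever }Q[j_t]=P^*_{j_t}.\tag{7}$$

Consequently

$$I(Q\|P)=I(Q\|P_t)+\sum_{s<t}\delta_s\qquad\text{for }Q\in M_C.\tag{8}$$

Taking $Q=P_{out}$ in (8) shows that $\sum_s\delta_s\le I(P_{out}\|P)<\infty$. Taking $Q=P_{t+1}$ in (7) shows that $I(P_{t+1}\|P_t)=\delta_t\to0$. So $P_{t+1}-P_t\to0$ by (2).

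Each marginal constraint holds at least once per period. Therefore every limit point $Q$ of $(P_t)$ lies in $M_C$. Letting $P_t\to Q$ along a subsequence in (8), we get

$$I(Q\|P)=\sum_s\delta_s\le I(P_{out}\|P).$$

Theorem 1 forces $Q=P_{out}$. By compactness the whole sequence converges. ∎

## 4 The procedure on junction trees

### 4.1 The probability model

A junction tree is a finite tree in which each arc joins a *clique node* $N$ to an *intersection node* $D$. Every node carries a set of variables, denoted by the same letter, and $D\subset N$ along each arc. For each variable, the nodes containing it form a nonempty connected subtree.

The prior *factorizes* on the tree if

$$P=\frac{\prod_NP[N]}{\prod_DP[D]^{\,d(D)-1}},\tag{9}$$

where $d(D)$ is the number of neighbors of $D$. This is the usual formula, with separators counted according to multiplicity.

An intersection node $\{X_j\}$ with $j\in I_C$ is a *restricted intersection node* (RIN). If some $j\in I_C$ has no RIN, we attach one as a leaf to a clique containing $X_j$. This does not change (9).

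### 4.2 The propagation algorithm

Each clique $N$ stores a table $\phi_N$, initially $P[N]$. One clique is *current*. A *step* goes from the current clique $U$ through an adjacent node $D$ to a clique $V$ adjacent to $D$, where $V=U$ is allowed. It performs the update

$$\phi_V:=m\,\frac{\phi_V}{\phi_V[D]}\tag{10}$$

and makes $V$ current. In a *transport step*, the message is $m=\phi_U[D]$. In a *fitting step*, $D$ is a RIN $\{X_j\}$ and $m=P_j^*$.

**[Procedure 2]** Fix a closed walk of steps that passes through every RIN, and call it the *tour*. Repeat the tour, fitting at RINs and transporting at all other intersection nodes. On stopping, output the tables of the cliques on the tour. For any other clique, output the table obtained by transport steps along the path to it from a nearest clique of the tour.

The algorithm of [Matsushima 2005] is the case of a depth-first tour of the subtree spanned by the RINs.

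**Theorem 2** *Suppose that Assumption 1 holds, the alphabets are finite, and $P$ factorizes as in (9).*

*(a) For every clique $N$, the output of Procedure 2 after $t$ steps converges to $P_{out}[N]$ as $t\to\infty$.*

*(b) Given $\varepsilon>0$, stop after the first tour in which $\|\phi_U[D]-P_j^*\|_1<\varepsilon$ just before each fitting step. Then the procedure halts, and its output at each clique $N$ tends to $P_{out}[N]$ as $\varepsilon\downarrow0$.*

**Proof:** See Appendix.

The original statement asserts halting without mentioning a tolerance. The following example shows that one is needed. The obstruction, rationality, is a familiar one; compare [Coons *et al.* 2022].

**Example 1** Take one clique $\{X_1,X_2\}$ of binary variables, with a RIN for each. Let $P=\frac15(2,1,1,1)$ on $00,01,10,11$, and let $L_1=L_2=(1/\sqrt2,\,1)$. Then $P_{out}$ is proportional to $(1,1/\sqrt2,1/\sqrt2,1)$, so $P_1^*=P_2^*=(\frac12,\frac12)$. The input is rational, and hence so is every number that either procedure computes. But $P_{out}(0,0)=1/(2+\sqrt2)$ is irrational. No finite run returns it, whatever the stopping rule.

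### 4.3 Comparisons with previous proofs

*Theorem 1.* Unlike the original proof, ours needs no theorem on the existence or form of a minimizer, and no uniqueness of scaling factors. Formula (3) is the Pythagorean identity of [Csiszár 1975], and (4) is the variational form of Bayes' rule [Zellner 1988].

The usual verification writes $I(Q\|P)-I(Q\|P_{out})$ as the mean of $\log(P_{out}/P)$ and splits it into marginal terms. This requires that feasible distributions of finite K-L information be supported where $P_{out}$ is, and that the marginal terms be integrable. In (4) only nonnegative terms are added to the divergences, so neither fact is needed in advance. For finite alphabets with positive probabilities both checks are trivial. In that case the two calculations coincide, and we claim no gain over Csiszár's.

*Lemma 1.* The telescoping argument is due to [Csiszár 1975]; see also Theorem 5.1 of [Csiszár and Shields 2004]. Here Theorem 1 identifies the limit, and (2) replaces Pinsker's inequality.

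*Theorem 2.* ISP was implemented on junction trees in [Jiroušek and Přeučil 1995]. The idea that messages need only travel from one scaling update to the next is in [Teh and Welling 2003], the closest work preceding [Matsushima 2005]. There the updates are derived as fixed point equations of a constrained entropy maximization. On factor trees, [Haasler *et al.* 2021] combine the exactness of belief propagation with the known convergence of ISP.

Products of conditional clique tables go back to [Lauritzen and Spiegelhalter 1988]. Keeping a product invariant under local updates is the principle of HUGIN propagation [Jensen *et al.* 1990], and a version with conditional tables appears in [Globerson and Jaakkola 2007].

What we add is to root this product at the intersection node being crossed. A step then replaces a single factor, as (12) shows. That one formula covers transport, fitting at a leaf, fitting at an interior RIN, and the final outward pass. The proof uses no Lagrange multipliers and no correctness theorem for propagation. It does not track which messages are up to date or split the tree at interior RINs, and it allows zero entries.

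## 5 Conclusion

Under Assumption 1, the minimum K-L property for discrete variables follows from one average of the logarithm of Bayes' rule. For finite alphabets, the same kind of average gives the convergence of ISP. If the prior also factorizes on a junction tree, identity (12) shows that the propagation algorithm carries out ISP exactly. It therefore converges, and it halts for every positive tolerance.

## Appendix: Proof of Theorem 2

**Lemma 2** *Under the hypotheses of Theorem 2, start at any clique and perform any finite sequence of steps. Let its fitting steps have indices $j_0,\dots,j_{s-1}$, and define $P_s$ by (5). Then the current clique $U$ satisfies $\phi_U=P_s[U]$.*

**Proof:** For a node $A$ of either kind and a clique $N\ne A$, let $D(N,A)$ be the neighbor of $N$ on the path to $A$. Define

$$K_A=\prod_{N\ne A}\frac{\phi_N}{\phi_N[D(N,A)]},\qquad J=\phi_UK_U\quad(U\text{ current}).$$

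If a clique $W$ is adjacent to $D$, then $D(N,W)=D(N,D)$ for all cliques $N\ne W$. Thus

$$K_D=\frac{\phi_W}{\phi_W[D]}\,K_W.\tag{11}$$

Consider a step from $U$ through $D$ to $V$, and let $J'$ be the new value of $J$. The step leaves $K_V$ unchanged, because $K_V$ does not involve $\phi_V$. Apply (11) to the tables before the step, with $W=U$ and with $W=V$. Using (10), and the fact that $\phi_U$ vanishes wherever $\phi_U[D]$ does, we obtain

$$\boxed{\,J=\phi_U[D]\,K_D,\qquad J'=m\,K_D.\,}\tag{12}$$

Next we check that

$$J[U]=\phi_U\quad\text{whenever }J\text{ has total mass }1.\tag{13}$$

Take a clique $N\ne U$ farthest from $U$. Every path from $N$ to another clique passes through $D(N,U)$, so the variables of $N\setminus D(N,U)$ occur in no other clique. Summing over them turns the factor of $N$ into $0$ or $1$. Bound it by $1$, remove $N$, and repeat. This gives $J[U]\le\phi_U$. By induction on (10), every table has total mass at most $1$. So equality must hold when $J$ has mass $1$, which proves (13).

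It remains to show by induction that $J=P_s$. Initially $J=P$ by (9), because each $D$ equals $D(N,U)$ for exactly $d(D)-1$ cliques $N$. Suppose that $J=P_s$ before a step. For a transport step, (12) gives $J'=J$. For a fitting step at $\{X_j\}$, (13) gives $\phi_U[D]=P_s[j]$, so (12) and (6) give

$$J'=P_s\,\frac{P_j^*}{P_s[j]}=P_{s+1}.$$

The lemma now follows from (13). ∎

**Proof of Theorem 2:** (a) The fitting indices of Procedure 2 are periodic and include all of $I_C$, so $P_s\to P_{out}$ by Lemma 1. By Lemma 2, a clique $N$ on the tour holds $P_s[N]$, where $s$ counts the fitting steps up to its latest visit. This number tends to infinity with $t$.

Let $W$ be a clique off the tour, and let $N$ be the nearest tour clique used for its output. The tour has not altered the tables beyond $N$ on the path to $W$. The output at $W$ is therefore the table that would result from leaving the tour at the latest visit to $N$ and transporting along this path. By Lemma 2 it is $P_s[W]$, with the same $s$ as for $N$. Hence all outputs converge as claimed.

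(b) By Lemma 2, the tested errors are $\|P_s[j_s]-P^*_{j_s}\|_1$. They tend to zero, so the procedure halts. As $\varepsilon\downarrow0$, the stopping time either tends to infinity or is eventually constant. In the first case (a) applies. In the second, all errors in the last tour vanish, so throughout that tour $P_s$ is one fixed element of $M_C$. No later update (5) changes it, so it equals $P_{out}$ by Lemma 1, and the outputs are exact. ∎

## References

[Coons *et al.* 2022] J. I. Coons, C. Langer and M. Ruddy, *Rational partition models under iterative proportional scaling*, arXiv:2206.00173, 2022.

[Csiszár 1975] I. Csiszár, *I-divergence geometry of probability distributions and minimization problems*, Annals of Probability, Vol. 3, 146-158, 1975.

[Csiszár and Shields 2004] I. Csiszár and P. C. Shields, *Information Theory and Statistics: A Tutorial*, Foundations and Trends in Communications and Information Theory, Vol. 1, No. 4, 2004.

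[Globerson and Jaakkola 2007] A. Globerson and T. S. Jaakkola, *Convergent propagation algorithms via oriented trees*, Uncertainty in Artificial Intelligence, 2007; arXiv:1206.5243.

[Haasler *et al.* 2021] I. Haasler, R. Singh, Q. Zhang, J. Karlsson and Y. Chen, *Multi-marginal optimal transport and probabilistic graphical models*, IEEE Transactions on Information Theory, Vol. 67, 2021; arXiv:2006.14113.

[Jensen *et al.* 1990] F. V. Jensen, S. L. Lauritzen and K. G. Olesen, *Bayesian updating in causal probabilistic networks by local computations*, Computational Statistics Quarterly, Vol. 4, 269-282, 1990.

[Jiroušek and Přeučil 1995] R. Jiroušek and S. Přeučil, *On the effective implementation of the iterative proportional fitting procedure*, Computational Statistics and Data Analysis, Vol. 19, 177-189, 1995.

[Kullback 1959] S. Kullback, *Information Theory and Statistics*, Wiley, New York, 1959.

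[Lauritzen and Spiegelhalter 1988] S. L. Lauritzen and D. J. Spiegelhalter, *Local computations with probabilities on graphical structures and their application to expert systems*, Journal of the Royal Statistical Society B, Vol. 50, 157-224, 1988.

[Matsushima 2005] T. Matsushima, *A Classification of the Probabilistic Reasoning given Distribution Evidence and Kullback-Leibler Information*, RIMS Kôkyûroku, Vol. 1420, 163-173, 2005.

[Teh and Welling 2003] Y. W. Teh and M. Welling, *On improving the efficiency of the iterative proportional fitting procedure*, Artificial Intelligence and Statistics, 2003.

[Zellner 1988] A. Zellner, *Optimal information processing and Bayes's theorem*, The American Statistician, Vol. 42, 278-280, 1988.
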